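\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{From Heterogeneous to Personalized Differential Privacy via Tensorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heterogeneous differential privacy (DP) places a privacy parameter on every edge of the dataset graph, so one person's protection may depend on everyone else's data. We determine how much this freedom is worth when records are independent. Our main result is that the distance from a mechanism to pure DP tensorizes: up to factors of two, the squared Hellinger cost of protecting everyone is at most the sum of the costs of protecting each person alone. Consequently, every heterogeneous mechanism is close to a personalized one whose worst-case budgets are proportional to the $q$-th moment averages of the original budgets, for any $q>2$. The factor depends only on $q$ and on the total squared budget relative to the squared error, and we find its optimal order. For one-bit records it becomes exponential at $q=2$ and infinite below. We also show that a symmetric voting rule can be computed at the privacy level of majority, $\varepsilon\approx n^{-1/2}$, if and only if it is noise stable.
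\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dmns} limits how far the output distribution of a mechanism can move when one record is replaced. In the standard definition a single budget $\varepsilon$ serves all people and all datasets. Personalized DP \cite{jyc} gives each person a budget of her own. Torkamani, Ebrahimi, Sadeghi, D'Oliveira and M\'edard \cite{source} go further and assign a budget to each edge of the dataset graph. A voter can then be treated differently when her vote is decisive. They construct optimal binary mechanisms from boundary values in this \emph{heterogeneous} model. The same edgewise quantity is used to describe existing mechanisms in per-instance DP \cite{wang}.

What is gained by letting a budget depend on other people's data? There are two reasons to ask.

First, such a budget cannot be disclosed to its owner without consulting the other records. A budget fixed in advance is preferable whenever it allows the same utility.

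Second, many mechanisms lose little privacy on typical edges and a great deal on rare ones. One would like to obtain a worst-case guarantee at the typical level.

Existing tools do this at a price that grows with the number $n$ of people. The extension theorems of \cite{source,bcsz} start from a set of datasets on which \emph{all pairs} are already compatible. Dimension-reduction arguments from Lipschitz testing \cite{jr,djrt,bry,cdjs} start from information about typical edges, but their errors add linearly over people. For example, suppose that the fourth-moment average of each budget is $n^{-1/2}$, the scale at which privacy noise matches sampling noise. Adding the probabilities of violations inflates the budgets by $n^{1/4}$. Adding their sizes inflates them by $n^{1/6}$.

We prove that the errors add \emph{in squares}, for arbitrary records and outputs. In the example, the inflation becomes a constant. When all budgets are zero, the underlying inequality is that of Efron and Stein \cite{es}. We use it to find the optimal price of converting heterogeneous to personalized DP for every moment. We also use it to identify the binary queries that admit a bounded total squared budget: they are the noise-stable functions of Benjamini, Kalai and Schramm \cite{bks}.

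The closest earlier inequalities that we know are the directed Poincar\'e inequalities of Ferreira Pinto \cite{fp} and of Fei and Ferreira Pinto \cite{ffp}. They bound the $L^2$ distance from a real function to the monotone functions by means of a directed heat flow. The principle that repairing one coordinate does not damage the others comes from these works and from the testing literature above. Our treatment of the second moment follows the plan of Friedgut's junta theorem \cite{friedgut}.

Sections \ref{sec:def} and \ref{sec:het} set up the model. Section \ref{sec:main} states the results and explains the ideas. Section \ref{sec:proofs} gives the algorithm and the proofs.

\section{Mechanisms and Utility via Graphs}\label{sec:def}

Person $i$ holds a record in a finite set $A_i$. The dataset graph $\mathcal G(V,E)$ has vertices $V=A_1\times\dots\times A_n$. Two datasets form an \emph{$i$-edge} if they differ only in record $i$. An \emph{$i$-line} is a set of datasets obtained by fixing all the other records.

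A mechanism $\M$ with finite output set $Q$ is described by $p_v(y)=\Pr[\M(v)=y]$. None of our privacy or error bounds depends on $|A_i|$ or $|Q|$.

Utility is measured under a known prior $\mu=\mu_1\times\dots\times\mu_n$ of full support. Examples are independent votes, the edges of a random graph, and the membership bits of a Poisson sample from a fixed population. We write $X\sim\mu$, and $X^{(i)}$ for $X$ with record $i$ redrawn independently. Norms and inner products of functions on $V$ are those of $L^2(\mu)$.

\begin{definition}[Distance between mechanisms]
For mechanisms $\M,\M'$ with probabilities $p,p'$, let
\[
H(\M,\M')^2=\E\sum_{y\in Q}\Big(\sqrt{p_X(y)}-\sqrt{p'_X(y)}\Big)^2 .
\]
\end{definition}

By Cauchy--Schwarz, the expected total variation distance between $p_X$ and $p'_X$ is at most $H$. So replacing $\M$ by $\M'$ changes the expectation of \emph{every} utility function $V\times Q\to[0,1]$ by at most $H$.

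For $f:V\to\mathbb R$, put
\[
D_if=f(X)-f(X^{(i)}),\qquad I_i(f)=\E(D_if)^2,
\]
and $I(f)=\sum_iI_i(f)$. When records are strings of fair bits, $f$ has Fourier coefficients $\hat f(S)$ indexed by sets of bits, and $I_i(f)=2\sum\hat f(S)^2$, summed over the $S$ that meet record $i$. We write $f^{\le d}$ for the part of $f$ of degree at most $d$. We use two standard facts \cite[Ch.~9--10]{odonnell}.
\begin{itemize}
\item \emph{Bonami's lemma:} a polynomial $P$ of degree at most $d$ in fair bits satisfies $\E P^4\le 9^d(\E P^2)^2$.
\item \emph{Log-Sobolev inequality:} if each record is one fair bit, then $\Ent(f^2)\le I(f)$, where $\Ent(F)=\E[F\ln(F/\E F)]$.
\end{itemize}

\section{Heterogeneous and Personalized Privacy}\label{sec:het}

\begin{definition}[Heterogeneous DP \cite{source}]
Given a symmetric privacy function $\varepsilon:E\to[0,\infty)$, a mechanism is $\varepsilon(\cdot)$-DP if
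\begin{equation}\label{eq:dp}
p_u(y)\le e^{\varepsilon(u,v)}p_v(y)
\end{equation}
for all neighbors $u\sim v$ and all $y\in Q$.
\end{definition}

\begin{definition}[Separable and personalized budgets]
A privacy function $w(\cdot)$ is \emph{separable} if its value on an $i$-edge depends only on $i$ and the two values of record $i$. It is \emph{personalized}, with budgets $w_1,\dots,w_n$, if it equals $w_i$ on every $i$-edge.
\end{definition}

Equal personalized budgets give standard DP. A separable function can also give stronger protection to particular record values. These guarantees hold on every edge and do not rely on the prior being correct.

\begin{definition}[Moment budgets and privacy loss]
With $\varepsilon(v,v)=0$, the \emph{$q$-th moment budget} of person $i$ is
\[
s_i=\big(\E\,\varepsilon(X,X^{(i)})^q\big)^{1/q}.
\]
For any mechanism, her \emph{privacy loss} is
\[
Z_i=\ln\frac{p_X(Y)}{p_{X^{(i)}}(Y)}\in(-\infty,\infty],\qquad Y\sim p_X .
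\]
\end{definition}

An $\varepsilon(\cdot)$-DP mechanism satisfies $Z_i\le\varepsilon(X,X^{(i)})$.

\section{Main Results}\label{sec:main}

Our main theorem reduces the protection of $n$ people to $n$ one-person problems. We write $x_+=\max\{x,0\}$.

\begin{theorem}\label{thm:main}
Let $\M$ be any mechanism.
\begin{enumerate}
\item[(a)] Let $w(\cdot)$ be separable. For each $i$, let $\M_i$ be a mechanism that satisfies the $w(\cdot)$-DP conditions on the $i$-edges, with no condition on other edges. Then there is a $2w(\cdot)$-DP mechanism $\M'$ with
\[
H(\M,\M')^2\le 2\sum_{i=1}^nH(\M,\M_i)^2 .
\]
\item[(b)] For any $w_1,\dots,w_n\ge0$, there is a mechanism $\M'$ with personalized budgets $4w_i$ and
\[
H(\M,\M')^2\le\sum_{i=1}^n\E\min\{(Z_i-w_i)_+^2,\,4\}.
\]
\end{enumerate}
\end{theorem}

Part (b) applies to any relaxation of DP that controls the tail of the privacy loss, whether the randomness comes from the data or from the output.

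\subsection{The Value of Heterogeneity}

\begin{theorem}\label{thm:moment}
Let $\M$ be $\varepsilon(\cdot)$-DP with $q$-th moment budgets $s_i$. Let $\beta>0$ and $R\ge1$ satisfy $\sum_is_i^2\le R\beta^2$. Then some $\M'$ with personalized budgets $Ks_i$ has $H(\M,\M')\le\beta$, where
\begin{enumerate}
\item[(a)] $K=4R^{1/(q-2)}$, if $q>2$;
\item[(b)] $K=e^{O(R)}$, if $q=2$ and each record is one fair bit.
\end{enumerate}
As $R\to\infty$, a factor $\Omega_q(R^{1/(q-2)})$ is necessary in (a), and a factor $e^{\Omega(R)}$ is necessary in (b). No factor depending only on $q$ and $R$ suffices for $q=2$ with general product priors, or for $1\le q<2$ with fair bits.
\end{theorem}

The second moment is therefore a threshold. Above it, a heterogeneous guarantee with $s_i=O(n^{-1/2})$ can be replaced by standard $O(n^{-1/2})$-DP at any fixed error. Below it, heterogeneity gives an unbounded advantage.

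\subsection{Consequences for Standard Privacy}

Suppose that records are strings of fair bits. For $T:V\to\{-1,1\}$, let $\NS_\delta(T)$ be the probability that $T$ changes when each bit is independently redrawn with probability $\delta$. A sequence $T_n$ is \emph{noise stable} if $\lim_{\delta\to0}\limsup_n\NS_\delta(T_n)=0$. We call $T$ \emph{symmetric} if it is invariant under some transitive group of permutations of the people. This includes majorities of equal districts and all graph properties. The \emph{error} of $\M$ is $\Pr[\M(X)\ne T(X)]$.

\begin{theorem}\label{thm:noise}
Let $\beta,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\NS_\delta(T)\le\beta$, then some personalized mechanism has error at most $33\beta$ and
\[
\sum_iw_i^2\le e^{O(1/\delta)}\beta^{-1}\ln^2(1/\beta).
\]
The records may have any length. If $T$ is symmetric, the budgets are equal.
\item[(b)] If each record is one bit and some personalized mechanism has error at most $\beta$, then
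\[
\NS_\delta(T)\le2\beta+\Big(\delta\sum_iw_i^2\Big)^{1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Symmetric queries $T_n$ on $n$ fair bits are noise stable if and only if, for every sequence with $\varepsilon_n\sqrt n\to\infty$, they have $\varepsilon_n$-DP mechanisms with error tending to zero. If $\varepsilon_n\sqrt n\to0$, no $\varepsilon_n$-DP mechanism beats the best constant answer by more than $o(1)$.
\end{corollary}

The error also tends to zero under every sequence of distributions contiguous to the prior. Hence a symmetric noise-stable test keeps its asymptotic size, and its power against contiguous alternatives, whenever $\varepsilon_n\sqrt n\to\infty$.

For real-valued queries, noise can be calibrated to a moment of the sensitivity.

\begin{corollary}\label{cor:real}
Let $q\ge2$, and let $f:V\to\mathbb R$ satisfy $\E|D_if|^q\le s^q$ for all $i$, under any product prior. For every $\varepsilon>0$, some real-valued $\varepsilon$-DP mechanism estimates $f(X)$ with root mean square error at most $3(s/\varepsilon)(n\varepsilon^2)^{1/q}$.
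\end{corollary}

\subsection{Outline of the Proof}

\begin{itemize}
\item \textbf{One person:} We work with $\sqrt{p_v(y)}$ as a function of $v$, one output at a time. The conditions of one person define a convex cone that is closed under pointwise maxima and minima. This is the closure property behind the unique optimal extension in \cite{source}. Here it makes the projection onto the cone order preserving.
\item \textbf{Two people:} Projecting for person $i$ therefore preserves the conditions of person $j$. It follows that their two corrections have nonnegative inner product.
\item \textbf{Everyone:} Since the corrections cannot cancel, the total violation has slope at least one wherever it is positive. So it reaches zero within a distance equal to its initial value.
\end{itemize}

\section{Technical Statements and Proofs}\label{sec:proofs}

We treat two kinds of constraints together. Given a separable $w(\cdot)$, the \emph{multiplicative} constraint set of person $i$ is
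\[
C_i=\{g\ge0:\ g(u)\le e^{w(u,v)/2}g(v)\text{ on all $i$-edges}\}.
\]
Given numbers $c_i\ge0$, her \emph{additive} constraint set is
\[
C_i=\{g:\ g(u)\le g(v)+c_i\text{ on all $i$-edges}\}.
\]
Edges are taken in both directions, and all $n$ sets are of the same kind. Each $C_i$ is nonempty, closed and convex. Let $\Pi_i$ be the nearest-point projection onto $C_i$, let $d_i(f)=\|f-\Pi_if\|$, and let $C=\bigcap_iC_i$.

\subsection{A Single Person}

Membership in $C_i$ means that the restriction to each $i$-line lies in a set $L_i\subseteq\mathbb R^{A_i}$. By separability, $L_i$ is the same on every $i$-line. By independence, so is the conditional prior $\mu_i$. Hence $\Pi_i$ acts on every $i$-line by the same map $\pi_i$, the projection onto $L_i$ in $L^2(\mu_i)$.

\begin{lemma}\label{lem:order}
If $f\le f'$ on $A_i$, then $\pi_if\le\pi_if'$.
\end{lemma}
\begin{IEEEproof}
Let $g=\pi_if$, $g'=\pi_if'$ and $h=(g-g')_+$. The set $L_i$ contains $\min\{g,g'\}=g-h$ and $\max\{g,g'\}=g'+h$. The optimality conditions of the two projections give
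\[
\langle f-g,h\rangle\ge0,\qquad\langle f'-g',h\rangle\le0 .
\]
Subtracting, $\|h\|^2=\langle g-g',h\rangle\le\langle f-f',h\rangle\le0$.
\end{IEEEproof}

\begin{lemma}\label{lem:clip}
In the additive case with $c_i=2c$,
\begin{equation}\label{eq:addclip}
d_i(f)^2\le\E(|D_if|-c)_+^2 .
\end{equation}
In the multiplicative case with budget $2w_i$ on all $i$-edges, every $f\ge0$ satisfies
\begin{equation}\label{eq:mulclip}
d_i(f)^2\le2\,\E\big(f(X)-e^{w_i/2}f(X^{(i)})\big)_+^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $z\in A_i$. On each $i$-line, let $r$ be the value of $f$ at record $z$. Clipping $f$ to $[r-c,r+c]$ on each line gives a member of the additive set $C_i$. Averaging its squared distance from $f$ over $z\sim\mu_i$ proves \eqref{eq:addclip}.

For \eqref{eq:mulclip}, clip to $[r/\lambda,\lambda r]$ with $\lambda=e^{w_i/2}$. The average squared distance is
\[
\E\big(f(X)-\lambda f(X^{(i)})\big)_+^2+\lambda^{-2}\E\big(f(X^{(i)})-\lambda f(X)\big)_+^2 .
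\]
The two expectations are equal, and $\lambda\ge1$.
\end{IEEEproof}

\subsection{The General Case}

\begin{lemma}\label{lem:angle}
For all $f$ and all $i\ne j$,
\[
\langle f-\Pi_if,\ f-\Pi_jf\rangle\ge0 .
\]
\end{lemma}
\begin{IEEEproof}
We first show that $\Pi_i$ maps $C_j$ into itself. Let $g\in C_j$, and let $g_1,g_2$ be its restrictions to two $i$-lines that differ only in record $j$.

In the multiplicative case, the conditions between these lines say that $g_1\le\lambda g_2$, with a single $\lambda$ by separability. Since $L_i$ is a cone, $\pi_i$ commutes with positive scaling. Lemma~\ref{lem:order} then gives $\pi_ig_1\le\lambda\pi_ig_2$. Also $\Pi_ig\ge0$.

In the additive case, the conditions say that $g_1\le g_2+c_j$. Since $L_i$ is invariant under adding constants, $\pi_i$ commutes with that operation, and $\pi_ig_1\le\pi_ig_2+c_j$.

Thus $\Pi_i\Pi_jf\in C_j$. Projections onto convex sets are nonexpansive, so
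\[
d_j(\Pi_if)\le\|\Pi_if-\Pi_i\Pi_jf\|\le d_j(f).
\]
The function $\frac12d_j^2$ is convex and differentiable, with gradient $f-\Pi_jf$ at $f$. Therefore
\[
0\ge\tfrac12d_j(\Pi_if)^2-\tfrac12d_j(f)^2\ge\langle f-\Pi_jf,\ \Pi_if-f\rangle .
\]
\end{IEEEproof}

\begin{theorem}[Tensorization]\label{thm:tensor}
For either kind of constraint and every $f:V\to\mathbb R$,
\[
\dist(f,C)^2\le\sum_{i=1}^nd_i(f)^2 .
\]
\end{theorem}
\begin{IEEEproof}
Let $\Phi=(\sum_id_i^2)^{1/2}$, so that $C=\{\Phi=0\}$. Wherever $\Phi(g)>0$, the function $\Phi$ is differentiable, and Lemma~\ref{lem:angle} gives
\[
\|\nabla\Phi(g)\|^2=\frac{\|\sum_i(g-\Pi_ig)\|^2}{\sum_i\|g-\Pi_ig\|^2}\ge1 .
\]
We finish with the standard variational passage from a slope bound to a distance bound. Fix $\theta\in(0,1)$. The function $F(g)=\Phi(g)+\theta\|g-f\|$ is continuous and tends to infinity, so it has a minimizer $g$. If $\Phi(g)>0$, a step of length $\tau$ against the gradient changes $F$ by at most $-(1-\theta)\tau+o(\tau)$. This is negative for small $\tau$, a contradiction. Hence $g\in C$, and
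\[
\theta\|g-f\|=F(g)\le F(f)=\Phi(f).
\]
Let $\theta\to1$.
\end{IEEEproof}

The constant one is optimal. With $c_i=0$ the theorem is the Efron--Stein inequality, which is tight for sums.

We next turn the projected functions into probabilities. As in the exponential mechanism \cite{mt}, normalizing doubles the budget. From now on, $f_y(v)=\sqrt{p_v(y)}$.

\begin{lemma}\label{lem:norm}
Let $g_y$, $y\in Q$, lie in the multiplicative set $C$ for $w(\cdot)$, and suppose they are not all zero. Then $p'_v(y)=g_y(v)^2/\sum_{y'}g_{y'}(v)^2$ defines a $2w(\cdot)$-DP mechanism $\M'$, and
\[
H(\M,\M')^2\le2\sum_y\|f_y-g_y\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
A nonzero member of $C$ is positive everywhere, so the denominator never vanishes. Across an edge, the numerator and the denominator each change by a factor of at most $e^{w(u,v)}$.

Fix $v$ and consider the Euclidean vectors $a=(f_y(v))_y$ and $b=(g_y(v))_y$. They are nonnegative, so their angle $\alpha$ is at most $\pi/2$. Since $|a|=1$,
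\[
\big|a-b/|b|\big|=2\sin(\alpha/2)\le\sqrt2\sin\alpha\le\sqrt2\,|a-b| .
\]
Square this and average over $v$.
\end{IEEEproof}

\begin{algorithm}[t]
\caption{Construction of the private mechanism}\label{alg}
\textbf{Input:} mechanism $p$, prior $\mu$, separable $w(\cdot)$.

\textbf{Output:} a $2w(\cdot)$-DP mechanism $p'$.

\For{$y\in Q$}{
$f_y(v)\gets\sqrt{p_v(y)}$ for all $v$\;
$g_y\gets$ the point of the multiplicative set $C$ nearest to $f_y$\;
}
$p'_v(y)\gets g_y(v)^2/\sum_{y'}g_{y'}(v)^2$ for all $v,y$\;
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Run Algorithm \ref{alg}. If $f_y\ne0$, the constant $\E f_y\in C$ is closer to $f_y$ than zero is, so $g_y\ne0$. By Lemma~\ref{lem:norm} and Theorem~\ref{thm:tensor},
\begin{equation}\label{eq:master}
H(\M,\M')^2\le2\sum_i\sum_yd_i(f_y)^2 .
\end{equation}

For (a), the square roots of the probabilities of $\M_i$ lie in $C_i$. Hence $\sum_yd_i(f_y)^2\le H(\M,\M_i)^2$.

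For (b), run the algorithm with budgets $2w_i$. By \eqref{eq:mulclip},
\begin{align*}
\sum_yd_i(f_y)^2&\le2\,\E\big(1-e^{-(Z_i-w_i)/2}\big)_+^2\\
&\le\tfrac12\,\E\min\{(Z_i-w_i)_+^2,\,4\},
\end{align*}
since $1-e^{-x}\le\min\{x,1\}$. Substitute this into \eqref{eq:master}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:moment}(a)]
Apply Theorem \ref{thm:main}(b) with $w_i=R^{1/(q-2)}s_i$. A person with $s_i=0$ has $Z_i=0$ and contributes nothing. For the others, use
\begin{equation}\label{eq:tail}
(x-w)_+^2\le x^qw^{2-q}\qquad(x\ge0,\ w>0,\ q\ge2)
\end{equation}
with $x=\varepsilon(X,X^{(i)})$. This gives $H^2\le\sum_is_i^2/R\le\beta^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:real}]
We may assume $s>0$. Put $c=s(n\varepsilon^2)^{1/q}$. By Theorem~\ref{thm:tensor}, \eqref{eq:addclip} and \eqref{eq:tail}, some $g$ of global sensitivity at most $2c$ has $\|f-g\|^2\le ns^qc^{2-q}=c^2/\varepsilon^2$. Release $g$ with Laplace noise of scale $2c/\varepsilon$ \cite{dmns}, whose variance is $8c^2/\varepsilon^2$.
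\end{IEEEproof}

\subsection{The Second Moment and Noise Stability}

Friedgut's theorem approximates a Boolean function of bounded total influence by a function of boundedly many coordinates. This fails for real functions, as a normalized sum shows. The next lemma supplies a substitute: an approximation whose \emph{worst-case} differences are square summable.

\begin{lemma}\label{lem:poly}
Let records be strings of fair bits, let $f$ have degree at most $d$, and let $\kappa>0$. There is a function $g$ that changes by at most $2\kappa\sqrt{I_i(f)}$ on every $i$-edge and satisfies
\[
\|f-g\|^2\le9^d\kappa^{-2}I(f).
\]
\end{lemma}
\begin{IEEEproof}
The difference $D_if$ is a polynomial of degree at most $d$ in the original and the redrawn bits. By \eqref{eq:addclip}, \eqref{eq:tail} and Bonami's lemma,
\[
d_i(f)^2\le\frac{\E(D_if)^4}{\kappa^2I_i(f)}\le\frac{9^dI_i(f)}{\kappa^2}.
\]
If $I_i(f)=0$, then $d_i(f)=0$. Apply Theorem~\ref{thm:tensor}.
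\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:moment}(b)]
Discard outputs that never occur. By \eqref{eq:dp}, every edge satisfies
\begin{equation}\label{eq:edge}
|f_y(u)-f_y(v)|\le\tfrac12\varepsilon(u,v)\max\{f_y(u),f_y(v)\}.
\end{equation}
Squaring and summing over $y$ and $i$ gives
\begin{equation}\label{eq:total}
\sum_yI(f_y)\le\tfrac12\sum_is_i^2\le\tfrac12R\beta^2 .
\end{equation}
Put $d=\lceil9R\rceil$ and $\kappa=3^d\sqrt d$. Fix $y$, and write $f=f_y$ and $a=\|f\|$.

\emph{Step 1: bounding the function.} Let $h$ be $f$ clipped to $[e^{-d}a,e^da]$. Put $t=f^2/a^2$ and $\phi(t)=t\ln t-t+1\ge0$. We claim that $(f-h)^2/a^2\le\phi(t)/d$ pointwise. If $t>e^{2d}$, the left side is at most $t\le\phi(t)/(2d-1)$. If $t<e^{-2d}$, it is at most $e^{-2d}\le1/(2d)$, while $\phi(t)\ge1/2$. Otherwise it is zero. Since $a^2\E\phi(t)=\Ent(f^2)$, the log-Sobolev inequality gives
\[
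\|f-h\|^2\le I(f)/d .
\]
Clipping increases neither differences nor ratios. So $I(h)\le I(f)$, and $h$ also satisfies \eqref{eq:edge}. As $h\le e^da$, we obtain $\sqrt{I_i(h)}\le\frac12e^das_i$.

\emph{Step 2: bounding its differences.} The Fourier formula gives $\|h-h^{\le d}\|^2\le I(f)/d$ and $I_i(h^{\le d})\le I_i(h)$. Lemma~\ref{lem:poly}, applied to $h^{\le d}$, gives a function $g$ with $\|h^{\le d}-g\|^2\le I(f)/d$ that changes by at most $\kappa e^das_i$ on $i$-edges.

\emph{Step 3: bounding its ratios.} Let $g_y=\max\{g,e^{-d}a\}$. It is pointwise at least as close to $h$ as $g$ is. The triangle inequality gives $\|f_y-g_y\|^2\le9I(f_y)/d$. Moreover, $\ln g_y$ changes by at most $\kappa e^{2d}s_i$ on $i$-edges, a bound that is independent of $y$.

Lemma~\ref{lem:norm} now gives a mechanism with budgets $4\kappa e^{2d}s_i=e^{O(R)}s_i$. By \eqref{eq:total}, it has $H^2\le9R\beta^2/d\le\beta^2$.
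\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:noise}]
(a) We have
\[
\NS_\delta(T)=\tfrac12\sum_S\big(1-(1-\delta)^{|S|}\big)\hat T(S)^2 .
\]
Let $d=\lfloor1/\delta\rfloor$ and $f=T^{\le d}$. Then $\|T-f\|^2\le2\beta/(1-e^{-1})$ and $I(f)\le2d$. Apply Lemma~\ref{lem:poly} with $\kappa^2=2d9^d/\beta$. The resulting $g$ has $\|f-g\|^2\le\beta$, and hence $\|T-g\|^2\le8\beta$.

Put $\lambda=2\ln(1/\beta)$, and output $+1$ with probability $1/(1+e^{-\lambda g(v)})$. The logarithms of both output probabilities are $1$-Lipschitz in $\lambda g$. The budgets are therefore $w_i=2\lambda\kappa\sqrt{I_i(f)}$, and
\[
\sum_iw_i^2\le64d^29^d\beta^{-1}\ln^2(1/\beta).
\]
Where $Tg\ge1/2$, the answer is wrong with probability at most $\beta$. By Markov's inequality, $\Pr[Tg<1/2]\le32\beta$. If $T$ is symmetric, so is $f$, and the numbers $I_i(f)$ are equal.

(b) Let $p(v)=\Pr[\M(v)=1]$. On an $i$-edge, $p$ changes by at most $1-e^{-w_i}\le w_i$. So $I(p)\le\sum_iw_i^2$. If $X'$ is the noisy copy of $X$, then
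\begin{align*}
\E(p(X)-p(X'))^2&=2\sum_S\big(1-(1-\delta)^{|S|}\big)\hat p(S)^2\\
&\le\delta I(p).
\end{align*}
Also $\E|p-\mathbf 1_{T=1}|\le\beta$. The triangle inequality in $L^1$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:threshold}]
Suppose that $T_n$ is noise stable, and fix $\beta$. For some $\delta$ and all large $n$, Theorem~\ref{thm:noise}(a) gives error at most $33\beta$ with a common budget $O_{\beta,\delta}(n^{-1/2})$. This is eventually below $\varepsilon_n$. So the optimal error tends to zero.

Otherwise, there are $c>0$, $n_k\uparrow\infty$ and $\delta_k\to0$ with $\NS_{\delta_k}(T_{n_k})\ge c$. Choose $n_k\varepsilon_{n_k}^2=\delta_k^{-1/2}$, and $\varepsilon_n=1$ for other $n$. By Theorem~\ref{thm:noise}(b), the error at $n_k$ is at least $(c-\delta_k^{1/4})/2$.

Finally, $\operatorname{Var}p\le I(p)\le n\varepsilon_n^2$. If this tends to zero, replacing $p$ by its mean changes the error by $o(1)$.
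\end{IEEEproof}

\subsection{Optimality}

All the lower bounds use the tribes function of Ben-Or and Linial \cite{bl}, with budget placed only on its boundary edges.

\begin{IEEEproof}[Proof of the lower bounds in Theorem \ref{thm:moment}]
Divide $n=bt$ people into $t\ge2$ groups of size $b$. Each record is a bit that equals one with probability $t^{-1/b}$. Call a group \emph{full} if all its bits are one. This has probability $1/t$. Let $T$ indicate whether some group is full.

Fix $\beta\le1/40$ and put $\ell=40\beta$. Let $\M$ report $T$ correctly with probability $e^\ell/(1+e^\ell)$. It is $\varepsilon(\cdot)$-DP, where $\varepsilon(u,v)=\ell$ if $T(u)\ne T(v)$ and $\varepsilon(u,v)=0$ otherwise.

Redrawing a bit can change $T$ only if its group is full before or after the change. So all the $s_i$ equal a number $s\le\ell(2/t)^{1/q}$. The hypothesis of the theorem therefore holds whenever
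\begin{equation}\label{eq:R}
R\ge3200\,b\,(t/2)^{1-2/q}.
\end{equation}

Let $\M'$ be $Ks$-DP with $H(\M,\M')\le\beta$. Let $U_0$ and $U_1$ be the events that no group and exactly one group is full. Each has probability at least $1/4$. Under $\M$, the probabilities of a positive report given $U_1$ and given $U_0$ differ by $\tanh(\ell/2)\ge16\beta$. Passing to $\M'$ changes each conditional probability by at most $4\beta$. A gap of $8\beta$ remains.

Draw a dataset conditioned on $U_0$ and fill a uniformly random group. The result has the law conditioned on $U_1$, and at most $b$ records have changed. Each change moves an output probability of $\M'$ by at most $Ks$. Thus $bKs\ge8\beta$, and
\begin{equation}\label{eq:K}
K\ge\frac{(t/2)^{1/q}}{5b}.
\end{equation}
We compare \eqref{eq:R} and \eqref{eq:K} in two cases.
\begin{itemize}
\item \textbf{Case 1: $b=1$.} For $q>2$, the largest $t$ allowed by \eqref{eq:R} gives $K=\Omega_q(R^{1/(q-2)})$. For $q=2$ and $R=3200$, every $t$ is allowed, so $K$ is unbounded.
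\item \textbf{Case 2: $t=2^b$.} Now the bits are fair. For $q=2$, taking $b=\lfloor R/3200\rfloor$ gives $K=e^{\Omega(R)}$. For $q<2$ and $R=1$, every large $b$ is allowed, so $K$ is unbounded.
\end{itemize}
\end{IEEEproof}

For $q>2$, Case 2 gives $K\ge R^{1/(q-2)-o(1)}$. So the exponent in Theorem~\ref{thm:moment}(a) is optimal even for fair bits.

\subsection{The Prior and the Running Time}

The utility bounds above need a known product prior. Without a prior, an elementary path argument in the manner of \cite{source} still gives a conversion, provided the moment is bounded at every dataset. Its factor grows polynomially in $n$ when $s=n^{-1/2}$.

\begin{proposition}
Let datasets be the subsets of size at most $n$ of a finite set, with edges given by deleting one record. Let $q>1$ and $s,\beta>0$, and suppose that $\sum_{i\in v}\varepsilon(v,v\setminus\{i\})^q\le ns^q$ for every $v$. Put
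\[
w=s\Big(\frac{q}{q-1}\cdot\frac{ns}{\beta}\Big)^{1/(q-1)} .
\]
Every $\varepsilon(\cdot)$-DP mechanism agrees with some $2w$-DP mechanism within a factor $e^{\pm2\beta}$ at every dataset and output.
\end{proposition}
\begin{IEEEproof}
To delete $m$ specified records, always delete the one with the smallest current budget. When $j$ of them remain, this budget is at most $s(n/j)^{1/q}$. These bounds exceed $w$ only for $j<n(s/w)^q$, and those terms sum to at most $\frac q{q-1}ns^qw^{1-q}=\beta$. So the path has total budget at most $\beta+wm$.

Passing through $u\cap v$ gives $p_v(y)\le e^{2\beta+w|u\triangle v|}p_u(y)$. Hence the envelope $\min_ue^{w|u\triangle v|}p_u(y)$ of \cite{bcsz} lies between $e^{-2\beta}p_v(y)$ and $p_v(y)$. It changes by a factor of at most $e^w$ across each edge. Normalize it over $y$.
\end{IEEEproof}

Algorithm \ref{alg} solves $|Q|$ convex quadratic programs, each with $|V|$ variables and $2|E|+|V|$ linear constraints. To any prescribed precision this takes time polynomial in $|Q|$ and the size of the graph, the measure of efficiency used in \cite{source}. The graph is exponentially large in $n$, and we do not claim a running time polynomial in $n$. We also leave open whether the factor two in the budget of Theorem~\ref{thm:main}(a) is necessary.

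\end{document}
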